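\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\bvec}[1]{\boldsymbol{\mathrm{#1}}}
\newcommand{\eps}{\epsilon}
\newcommand{\nMM}{n_{\mathrm{MM}}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Squaring Representation of the Fermi Operator
with a Short Proof of Logarithmic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof that the Fermi operator of a Hermitian matrix,
with spectrum in a known interval of width $\Delta\eps$, can be computed at
inverse temperature $\beta$ to accuracy $10^{-D}$ in operator norm with
$O(\ln(2+\beta\Delta\eps)+D)$ matrix multiplications in exact arithmetic.
This recovers the cost bound of Lin, Lu, Car and E and removes its factor
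$\ln\ln\beta\Delta\eps$. The proof consists of one Taylor estimate and one
short induction.
\end{abstract}

\maketitle

\section{Introduction}

For independent electrons with Hamiltonian $\bvec{H}$, inverse temperature
$\beta$ and chemical potential $\mu$, the density matrix is the Fermi operator
\begin{equation}\label{eq:fermi}
\bvec{\rho}=f\bigl(\beta(\bvec{H}-\mu)\bigr),\qquad
f(x)=\frac{2}{1+e^{x}}=1-\tanh\frac{x}{2}.
\end{equation}
A Fermi operator expansion (FOE) approximates $\bvec{\rho}$ without
diagonalizing $\bvec{H}$ \cite{Goedecker}. No spectral gap is required, so
such expansions apply to metals.

The usual measure of cost is the number $\nMM$ of matrix multiplications as a
function of $\beta\Delta\eps$, where $\Delta\eps$ is the spectral width.
A plain Chebyshev expansion is linear in this parameter. The exponent was
lowered to $1/2$ by Liang \textit{et al.}\ \cite{Liang} and to $1/3$ by
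Ceriotti \textit{et al.}\ \cite{Ceriotti}. Lin, Lu, Car and E \cite{LLCE}
then obtained, at fixed accuracy,
\begin{equation}\label{eq:old}
\nMM=O\bigl((\ln\beta\Delta\eps)(\ln\ln\beta\Delta\eps)\bigr),
\qquad \beta\Delta\eps\to\infty .
\end{equation}
Their argument combines a multipole expansion of the Matsubara sum, a
Chebyshev approximation of its tail, Newton--Schulz inversions, and a
recursion that follows the inversion errors through the multipoles. Later
expansions in simple poles, based on conformal mapping \cite{LLYE} or minimax
approximation \cite{Moussa}, still require an inversion for each pole. Recent
inversion-free recursions use numerically trained coefficients
\cite{Kowalski}.

The aim of this paper is a short, self-contained proof of \eqref{eq:old} in a
stronger form. For Hermitian $\bvec{H}$ with known spectral bounds, any real
$\mu$ and any $D\ge1$, we show that
\begin{equation}\label{eq:new}
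\nMM\le 6\bigl\lceil\log_2(\beta\Delta\eps+10^{D/2})\bigr\rceil
+2\bigl\lceil\log_2 4D\bigr\rceil
\end{equation}
multiplications give $\bvec{\rho}$ to within $10^{-D}$ in operator norm. As in
Ref.~\cite{LLCE}, arithmetic is exact and linear combinations of matrices are
not counted. We store the Fermi function as a fraction and square its two
parts repeatedly. A common rescaling keeps their sum near one. The rescaling
can be crude, because it has no effect on the value of the fraction.

The ingredients have earlier sources. The rational approximant of
Section~\ref{sec:rep} and its evaluation by repeated squaring are due to
Niklasson \cite{Niklasson}, who solves a linear system at every step. Squaring
a pair of matrices in place of their quotient is familiar from inverse-free
eigenvalue algorithms \cite{BDG}, and our rescaling is Goldschmidt's division
step \cite{Goldschmidt}. The closest work is in homomorphic encryption. Cho
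\textit{et al.}\ \cite{Cho} evaluate the softmax function, of which $f/2$ is
the two-component case, by alternately normalizing and squaring, and they
remark that intermediate normalizations may be approximate (see also
Ref.~\cite{THOR}). Cheon, Kim and Park \cite{CKP} reach logarithmic cost for
the logistic function by a different polynomial iteration. Our contribution is
an explicit recursion whose whole analysis fits in a few lines, and the
resulting bound \eqref{eq:new}.

Section~\ref{sec:rep} sets up the representation. Section~\ref{sec:alg} gives
the algorithm and completes the proof. Section~\ref{sec:ex} evaluates the bound
for the models of Ref.~\cite{LLCE}, and Section~\ref{sec:con} concludes.
The multipole formula of Ref.~\cite{LLCE} is not needed in the proof; a brief
derivation is included in the Appendix.

\section{Squaring representation for the Fermi operator}\label{sec:rep}

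Every matrix that we compute is a real polynomial in $\bvec{H}$. By the
spectral theorem, it is therefore enough to follow a single real eigenvalue
$x$ of $\beta(\bvec{H}-\mu)$ and to bound the error uniformly in $x$.

Let $n=2^k$ with $k\ge0$ an integer, and suppose that $\abs{x}\le n$. The
numbers
\begin{equation}\label{eq:start}
a_0=\frac12-\frac{x}{4n},\qquad b_0=\frac12+\frac{x}{4n}
\end{equation}
are positive and add up to one. Their ratio satisfies $(b_0/a_0)^n=e^y$, where
\begin{equation}
y=n\ln\frac{2n+x}{2n-x}
=x+\frac{x^3}{3(2n)^2}+\frac{x^5}{5(2n)^4}+\cdots .
\end{equation}
For $0\le x\le n$, each term after the cubic one is at most a quarter of its
predecessor, so $0\le y-x\le x^3/(9n^2)$. On $[x,y]$ we have
$\abs{f'}\le 2e^{-x}$. Since $x^3e^{-x}\le27e^{-3}<3/2$, the mean value
theorem gives
\begin{equation}\label{eq:taylor}
\abs{f(y)-f(x)}\le\frac{2x^3e^{-x}}{9n^2}\le\frac{1}{3n^2}.
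\end{equation}
Both $y$ and $f-1$ are odd functions, so the bound $1/(3n^2)$ also holds for
$-n\le x\le0$.

We have thus obtained the representation
\begin{equation}\label{eq:rep}
\Bigl\lvert\frac{2a}{a+b}-f(x)\Bigr\rvert\le\frac{1}{3\cdot4^{k}}
\qquad\text{for all } a,b>0 \text{ with }
\frac ba=\Bigl(\frac{b_0}{a_0}\Bigr)^{2^k},
\end{equation}
because the fraction on the left equals $f(y)$. It remains to find such a pair
with $a+b$ close to one.

\section{Algorithm and error analysis}\label{sec:alg}

We use two operations on pairs, each costing two multiplications:
\begin{align}
\text{square:}\quad &(a,b)\mapsto\bigl(\tfrac32a^2,\ \tfrac32b^2\bigr),\\
\text{rescale:}\quad &(a,b)\mapsto\bigl(a(1+r),\ b(1+r)\bigr),
\qquad r=1-a-b .
\end{align}
The first squares the ratio $b/a$. If $\abs{r}<1$, the second preserves
positivity and the ratio. It also replaces the residual $r$ by $r^2$, since
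the new sum is $(1-r)(1+r)$.

\medskip\noindent\textbf{Algorithm.}
\emph{Start from $(a_0,b_0)$. Perform $k$ rounds of ``square, rescale,
rescale''. Rescale $m$ more times and return $2a$.}

\medskip\noindent
The cost is $6k+2m$ multiplications. We claim that after $j$ rounds
\begin{equation}\label{eq:inv}
a,b>0,\qquad \frac ba=\Bigl(\frac{b_0}{a_0}\Bigr)^{2^j},\qquad
0\le r\le\frac13 .
\end{equation}
This is true for $j=0$, where $r=0$. Assume it for $j$, so that
$\frac23\le a+b\le1$. The sum after squaring satisfies
\begin{equation}
\tfrac13\le\tfrac34(a+b)^2\le\tfrac32(a^2+b^2)\le\tfrac32(a+b)^2\le\tfrac32 .
\end{equation}
The residual is then at most $2/3$ in absolute value, and two rescalings bring
it into $[0,(2/3)^4]\subset[0,1/3]$. The pair stays positive and its ratio has
been squared. This proves \eqref{eq:inv}.

After the last $m$ rescalings, the pair has the ratio required in
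\eqref{eq:rep}, and $0\le r\le3^{-2^m}$. The output $2a$ differs from
$2a/(a+b)$ by $2ar/(a+b)\le2r$. Hence
\begin{equation}\label{eq:error}
\abs{2a-f(x)}\le\frac{1}{3\cdot4^{k}}+\frac{2}{3^{2^m}}
\qquad\text{for all }\abs{x}\le2^k .
\end{equation}
Choosing $k$ and $m$ now gives the main result.

\begin{theorem}\label{thm:main}
Let $\bvec{H}$ be a Hermitian matrix with spectrum in a given interval
$[\eps_-,\eps_+]$ of width $\Delta\eps$. Let $\beta>0$, $\mu\in\mathbb{R}$ and
$D\ge1$. In exact arithmetic, a matrix $\widehat{\bvec{\rho}}$ with
$\norm{\widehat{\bvec{\rho}}-\bvec{\rho}}\le10^{-D}$ in operator norm can be
computed from $\bvec{H}$ and the identity by linear combinations and at most
\[
6\bigl\lceil\log_2(\beta\Delta\eps+10^{D/2})\bigr\rceil
+2\bigl\lceil\log_2 4D\bigr\rceil
\]
matrix multiplications.
\end{theorem}

\begin{proof}
Put $z=10^{D/2}$, $k=\lceil\log_2(\beta\Delta\eps+z)\rceil$ and
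$m=\lceil\log_2 4D\rceil$. Suppose that $\mu$ is within $z/\beta$ of
$[\eps_-,\eps_+]$. Then every eigenvalue of $\beta(\bvec{H}-\mu)$ lies in
$[-2^k,2^k]$. Run the algorithm with this matrix in place of $x$.
By \eqref{eq:error}, the error is at most
$\frac13 10^{-D}+2\cdot81^{-D}<10^{-D}$.

Otherwise the eigenvalues are all above $z$ or all below $-z$, and we return
$0$ or $2\bvec{I}$, respectively. The error is at most
$2e^{-z}\le z^{-2}=10^{-D}$, since $z>3$.
\end{proof}

At fixed $D$, Theorem~\ref{thm:main} is \eqref{eq:old} without the factor
$\ln\ln\beta\Delta\eps$. The constants in \eqref{eq:old} depend on $D$: each
of the roughly $\log_2\beta\Delta\eps$ groups of poles in Ref.~\cite{LLCE}
needs an inversion and the direct summation of a multipole series whose length
grows linearly with $D$. (The constant $C_1$ displayed there counts the
inversions only.) In \eqref{eq:new} the accuracy enters once, through an
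additive term $O(D)$.

The proof is short because no approximation error passes from one round to the
next. If only the quotient is stored, as in Ref.~\cite{Niklasson}, an inexact
linear solve changes the answer, and each later step can double the change.
A proof must then choose inner tolerances and track their amplification.
The error theorem of Ref.~\cite{Cho}, which covers any dimension and also
rounding, tracks such an amplification and relies on separate polynomial
approximations of the exponential and the inverse square root. Here the ratio
in \eqref{eq:inv} is exact, and the sum only has to stay in $[2/3,1]$.

A standard degree argument shows that the logarithm cannot be avoided. Let
$L=\beta\Delta\eps\ge4$, with $\mu$ at the center of the interval. Consider a
fixed scheme of real linear combinations and $M$ multiplications that has error
at most $0.1$ for every $\bvec{H}$ with spectrum in that interval. It evaluates
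a polynomial $p$ of degree $d\le2^M$ with $\abs{p}\le2.1$ on $[-L/2,L/2]$ and
$p(0)-p(1)\ge\tanh\frac12-0.2>\frac14$. Bernstein's inequality \cite{BE} gives
$\abs{p'(x)}\le2.1\,d/\sqrt{L^2/4-x^2}<5d/L$ on $[0,1]$. Thus
$M>\log_2(L/20)$.

\section{Examples}\label{sec:ex}

The following counts are values of the bound \eqref{eq:new}. They are not the
outcome of numerical experiments.

\subsection{A wide spectrum in one dimension}

The one dimensional model of Ref.~\cite{LLCE} reaches
$\beta\Delta\eps=7.12\times10^5$. At this value $k=20$, and $126$, $128$ and
$130$ multiplications suffice for $D=2$, $4$ and $6$. Doubling
$\beta\Delta\eps$ adds at most $6$ multiplications for any $D$. The increments
reported for the multipole algorithm are $17$, $19$ and $21$.

\subsection{Lattice models in three dimensions}

The tight-binding and Anderson models of Ref.~\cite{LLCE} have full bandwidth
below $27.3\,$eV, so $\beta\Delta\eps<3200$ at $100\,$K. For every $\mu$, the
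bound is $80$ multiplications for $D=4$ and $94$ for $D=8$. The reported
multipole counts are $305$--$320$ and $356$--$376$, although the errors observed
in those runs are well below the nominal targets.

\section{Conclusion}\label{sec:con}

The logarithmic cost of the Fermi operator follows from the Taylor estimate
\eqref{eq:taylor} and the invariant \eqref{eq:inv}. The algorithm needs no
inversions, initial guesses or expansion coefficients, and at fixed accuracy
its cost has the optimal order in $\beta\Delta\eps$ among fixed polynomial
schemes. We have counted exact multiplications only. Rounding and the
truncation of sparse matrices would perturb the ratio in \eqref{eq:inv}, and
we have not analyzed their effect.

\appendix

\section{The multipole formula}

For completeness we derive the representation of Ref.~\cite{LLCE}. The grouping
of the poles and the geometric series are taken from that paper. Euler's
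reflection formula replaces the infinite pole expansion used there.

Let $x$ be real, let $N,P\ge1$ be integers, and put $\psi=\Gamma'/\Gamma$,
$p_l=(2l-1)\pi i$ and $w=\frac12+\frac{ix}{2\pi}$. The logarithmic derivative of
$\Gamma(w)\Gamma(1-w)=\pi/\sin\pi w$, together with $1-w=\bar w$, gives
$\tanh(x/2)=\frac2\pi\Im\psi(w)$. Apply $\psi(w)=\psi(w+1)-1/w$ a total of
$2^N-1$ times. Since $w+l-1=i(x-p_l)/(2\pi)$, we get
\begin{equation}
f(x)=1-4\Re\sum_{l=1}^{2^N-1}\frac1{x-p_l}
-\frac2\pi\Im\psi\Bigl(2^N-\frac12+\frac{ix}{2\pi}\Bigr).
\end{equation}
For $2^{j-1}\le l<2^j$ and $c_j=(3\cdot2^{j-1}-2)\pi i$, we have
$\abs{p_l-c_j}\le\abs{c_j}/3\le\abs{x-c_j}/3$. Cutting the geometric series of
$1/(x-p_l)$ about $c_j$ after $P$ terms therefore leaves an error of at most
$3^{-P}/\abs{x-p_l}\le3^{-P}/(2^{j-1}\pi)$. Summing over the $2^{j-1}$ poles of
each group yields
\begin{equation}
f(x)=1-4\Re\sum_{j=1}^{N}\sum_{l=2^{j-1}}^{2^j-1}\sum_{\nu=0}^{P-1}
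\frac{(p_l-c_j)^\nu}{(x-c_j)^{\nu+1}}
-\frac2\pi\Im\psi\Bigl(2^N-\frac12+\frac{ix}{2\pi}\Bigr)+E,
\qquad\abs{E}\le\frac{4N}{\pi\,3^{P}} .
\end{equation}
The bound is uniform in $x$, so it holds in operator norm for
$x=\beta(\bvec{H}-\mu)$.

\end{document}
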